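# Best-Case Sample Complexity of Determining Structures of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $d$-regular graph on $p$ vertices is to be recovered from $n$ samples of an Ising model on it. We ask how small $n$ can be when the edge parameters are chosen, as a function of the graph, to help the decoder. For ferromagnetic parameters of unrestricted size and each fixed $d\ge3$, the answer is $(1+o(1))\log p/I(1/(d-1))$, where $I(t)$ is the mutual information between two unbiased spins with correlation $t$. This optimum is attained only if all but $o(p)$ parameters approach the critical value of the $d$-regular tree. With parameters of both signs, the answer drops from order $d^2\log p$ to order $d\log p$, within a factor $4\log2$ of the counting bound.

## I. INTRODUCTION

In *graphical selection*, one observes independent samples from a Markov random field and must identify its graph. Santhanam and Wainwright [16], [17] view this as communication over a channel that takes a graph as its message and emits one sample per use. Their edge parameters are fixed in advance or chosen in the worst possible way.

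In communication, however, the sender designs the code. Here a code is a rule that assigns parameters to the edges of each graph. It may make some edges strong and others weak, arrange for part of the graph to order, or hide a description of the graph in the digits of the parameters. What is the best rule, and how many samples does it need?

We answer both questions for ferromagnetic models on regular graphs. The best rule places nearly every edge at the phase transition, and small variations among the parameters then suffice to correct the remaining errors. No other arrangement is as good. For models with both signs, we determine the sample complexity up to an absolute constant.

Earlier work treats given parameters. Order $\log p$ samples suffice when degrees are bounded and parameters are bounded away from zero and infinity [7], [20]. A worst-case lower bound of order $d^2\log p$ follows from special families of graphs [17], and further ensembles are studied in [18], [19]. Counting arguments [2], [7], [16] do apply to every rule, but give only order $d\log p$. Our converse applies to every ferromagnetic rule, concerns a uniformly random graph, and has the exact constant, which is about $2d^2$.

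For parameters of equal magnitude, a replica calculation [12] predicts the performance of the Lasso on random regular graphs in the paramagnetic phase. Simulations [14] indicate that some estimators work best near the phase transition. We know of no earlier result that optimizes over graph-dependent parameters.

Sections II and III give the problem and the results. Section IV collects inequalities, and Section V develops the two coding arguments. Section VI describes supercritical models with arbitrary unequal parameters. Sections VII and VIII complete the proofs.

## II. PROBLEM STATEMENT

Fix $d\ge3$ and let $p\to\infty$ with $pd$ even. Logarithms are natural. Let $\mathcal R$ be the set of $d$-regular graphs on $V=\{1,\dots,p\}$. Each has $m=pd/2$ edges, and $\log|\mathcal R|=m\log p+O(p)$ [5]. A graph $G=(V,E)$ and real parameters $\theta_e$ define

$$P(x)\propto\exp\Big\{\sum_{uv\in E}\theta_{uv}x_ux_v\Big\},\qquad x\in\{-1,1\}^V.$$

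We write $t_e=\tanh\theta_e$ and $\mu_{uv}=\mathbb E X_uX_v$.

An *encoder* assigns a parameter vector $\theta(G)$ to each $G\in\mathcal R$. It is *ferromagnetic* if all parameters are nonnegative. The graph $G$ is uniform on $\mathcal R$. A *decoder* knows the encoder, receives $n$ independent samples from the model of $G$, and outputs an edge set $\hat E$.

Let $c_+(d)$ be the infimum of the constants $c$ for which $n=\lceil c\log p\rceil$ samples allow $\mathbb P(\hat E=E)\to1$ with ferromagnetic encoders. Define $c_\pm(d)$ in the same way with arbitrary encoders.

**Example 1.** Put a large parameter on a perfect matching of $G$, and tiny parameters elsewhere. The model then has divergence about $(p/2)\log2$ from the uniform distribution. A converse based on this divergence gives only order $d\log p$. Yet the samples become nearly useless once the matching is known. A sharp converse must find, for each choice of parameters, the edges that are learned most slowly. □

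## III. RESULTS

Let

$$I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad t_c=\frac1{d-1},\qquad I_c=I(t_c).$$

The ferromagnet on the $d$-regular tree is critical at $\tanh\theta=t_c$. We state sufficiency first.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) If $n\ge(1+\varepsilon)\log p/I_c$, there are ferromagnetic encoders and decoders with $\mathbb P(\hat E=E)\to1$.*

*(b) If $n\ge(1+\varepsilon)\log p/I(\sqrt{t_c})$, the same holds with encoders that use both signs.*

*In both cases the $|\theta_e|$ are bounded away from zero and infinity.*

The main result is the converse. It holds even if a small fraction of the edges may be wrong.

**Theorem 2.** *The following hold uniformly over ferromagnetic encoders and all decoders.*

*(a) For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, if $n\le(1-\varepsilon)\log p/I_c$, then $\mathbb P(|\hat E\triangle E|\le\delta p)\to0$.*

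*(b) For each $\alpha>0$ there are $\varepsilon,\delta>0$ such that, if $n\le(1+\varepsilon)\log p/I_c$, then*

$$\mathbb P\big(|\hat E\triangle E|\le\delta p,\ \text{and }|t_e-t_c|\ge\alpha\text{ for at least }\alpha p\text{ edges}\big)\to0.$$

In particular, Theorem 2 applies to the known-parameter class $\mathcal G_{d,p,\theta}$ of [16] for every positive vector $\theta$.

**Corollary 1.** *For every $d\ge3$,*

$$c_+(d)=\frac1{I(1/(d-1))},\qquad \frac d{2\log2}\le c_\pm(d)\le\frac1{I(1/\sqrt{d-1})}<2(d-1).$$

**Proof** Apply the two theorems and the inequality $I(t)>t^2/2$. The lower bound on $c_\pm$ is the counting bound $\mathbb P(\hat E=E)\le2^{np}/|\mathcal R|$. □

Thus the ferromagnetic channel has capacity $dI_c/2$ nats per spin per sample. For $d=3$ we have $c_+\approx7.64$ and $2.16\le c_\pm\le3.62$. We do not determine $c_\pm$ exactly, and we make no claim of computational efficiency.

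## IV. PRELIMINARIES

### A. Known facts

**(F1)** In a uniform $d$-regular graph, the expected number of cycles of length $\ell\le\log p$ is $O((2d)^\ell)$, by the pairing model [5]. There is $h=h(d)>0$ such that, with probability tending to one, every set $S$ of at most $p/2$ vertices has at least $h|S|$ boundary edges [6].

Call $G$ *typical* if it has this expansion property and the ball of radius $\log\log p$ induces a tree around all but $\sqrt p$ vertices. Then $G$ is typical with probability tending to one.

**(F2)** In a ferromagnet, $\mu_e\ge t_e$ on every edge, and conditional laws increase stochastically with the boundary spins [10]. Also, $0\le\mu_{uv}\le\sum\prod_e t_e$, where the sum is over self-avoiding paths from $u$ to $v$ [9].

**(F3)** In a ferromagnet, $\mu_{uv}$ is the probability that $u$ and $v$ are connected in the associated random-cluster model. That model dominates independent bond percolation with probabilities $t_e$. Given the configuration outside an edge set, its law inside is the random-cluster law with the induced wiring, and it increases with that wiring [11].

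**(F4)** Fix the magnitudes $|t_e|$ on any graph. Give the edges independent signs, positive with probability $(1+|t_e|)/2$. Averaging over the signs,

$$\mathbb E\mu_{uv}^2\le2\sum\prod_e t_e^2,$$

with the same sum over paths. Indeed, up to flipping spins, the model is the posterior law of uniform vertex labels given noisy products along the edges. By [15, Theorem 2], the conditional mutual information between two labels is at most $\log2$ times their connection probability in percolation with probabilities $t_e^2$. This information equals $\mathbb E I(|\mu_{uv}|)\ge\mathbb E\mu_{uv}^2/2$.

### B. Information across one edge

Let $\pi[a,b,t]$ be the law on $\{-1,1\}^2$ proportional to $(1+ax)(1+bx')(1+txx')$. Direct computation gives

$$\mathbb Ex=\frac{a+tb}{1+abt},\quad \operatorname{Var}x=\frac{(1-a^2)(1-t^2b^2)}{(1+abt)^2},\quad \operatorname{Cov}(x,x')=\frac{t(1-a^2)(1-b^2)}{(1+abt)^2}.\tag{1}$$

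Write $\operatorname{MI}(\pi)$ for the mutual information between the coordinates.

**Lemma 1.** *Let $a,b,t\in[0,1)$, and let $\rho$ be the correlation coefficient of $\pi=\pi[a,b,t]$. Then $\operatorname{MI}(\pi)\le I(\rho)$, with strict inequality if $abt>0$.*

**Proof** Keep the marginals fixed and let the correlation coefficient $r$ run from $0$ to $\rho$. The resulting law $\pi_r$ has full support, so it equals some $\pi[a_r,b_r,t_r]$, and $t_r\ge0$ by (1).

The sign of $a_r$ is that of

$$\pi_r(+,+)\pi_r(+,-)-\pi_r(-,+)\pi_r(-,-)=\tfrac14\big(\mathbb Ex-\mathbb Ex'\,\mathbb E_r[xx']\big).$$

This is nonincreasing in $r$ and nonnegative at $\rho$. Hence $a_r\ge0$, and likewise $b_r\ge0$.

The function $J(r)=\operatorname{MI}(\pi_r)$ has $J(0)=J'(0)=0$ and

$$J''(r)=\frac{\operatorname{Var}x\operatorname{Var}x'}{16}\sum_{x,x'}\frac1{\pi_r(x,x')}.$$

Dropping the subscripts on the parameters,

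$$\sum\frac1{\pi_r}=\frac{16(1-a^2b^2t^2)}{(1-a^2)(1-b^2)(1-t^2)},\qquad 1-r^2=\frac{(1-t^2)(1-a^2b^2t^2)}{(1-t^2a^2)(1-t^2b^2)}.$$

With (1), these give

$$J''(r)=\frac1{1-r^2}\Big(\frac{1-a_rb_rt_r}{1+a_rb_rt_r}\Big)^2.$$

Since $I''(r)=1/(1-r^2)$, integrating twice proves both claims. □

### C. The tree recursion

An *arc* is an oriented edge, and $\bar i$ is the reversal of $i$. Write $j\prec i$ if the head of $j$ is the tail of $i$ and $j\ne\bar i$. Each arc has $d-1$ predecessors and $d-1$ successors. For ferromagnetic parameters and vectors $y$ with entries in $[0,1]$, define

$$\Phi(z_1,\dots,z_k)=\tanh\sum_j\operatorname{artanh}z_j,\qquad (Ty)_i=\Phi(t_jy_j:j\prec i).$$

On a tree, this recursion computes the mean spin at the tail of $i$ when the edge of $i$ is deleted.

We have $\Phi(z)\ge1-\prod_j(1-z_j)$. If $\zeta$ is $\Phi$ of the coordinates other than $z_j$, then $\partial_j\Phi=(1-\zeta^2)/(1+z_j\zeta)^2$. So each partial derivative lies in $[0,1]$ and is nonincreasing in every coordinate. It follows that

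$$\sum_jz_j\,\partial_j\Phi(z)\le\Phi(z)-z_1z_2^2.\tag{2}$$

To see this, raise the coordinates from zero one at a time. The first increment is $z_1$, the $j$th is at least $z_j\partial_j\Phi(z)$, and $\partial_1\Phi(z)\le1-z_2^2$.

Concavity is the usual route to uniqueness of a positive fixed point, as in [8]. We need an averaged version that is uniform in the parameters. Let $\|\cdot\|$ be the $\ell_1$ norm. For each arc $j$, fix two other arcs $j',j''$ with the same head.

**Lemma 2.** *There is an absolute constant $C$ such that, for all vectors $w,y$ with entries in $[0,1]$,*

$$\sum_jt_j\,(t_{j'}y_{j'})(t_{j''}y_{j''})^2\,(w_j-y_j)_+\le C\big(\|Tw-w\|+\|Ty-y\|\big).$$

**Proof** Put $\Delta_j=(w_j-y_j)_+$, $z_j=t_jy_j$, $\zeta_j=(Ty)_{\bar j}$ and $\omega_j=t_j/(1+z_j\zeta_j)^2$. For distinct arcs $j,l$ entering one vertex, let

$$A_{jl}=\omega_jt_l\frac{\partial\zeta_j}{\partial z_l}=t_jt_l\frac{\partial^2}{\partial z_j\partial z_l}\log\Big(\prod_i(1+z_i)+\prod_i(1-z_i)\Big),$$

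where the products run over the arcs entering that vertex. The second expression shows that $A$ is symmetric. Therefore

$$\sum_j\omega_jy_j\big((Tw)_{\bar j}-(Ty)_{\bar j}\big)_+\le\sum_{j\ne l}A_{jl}y_j\Delta_l\le\sum_l\omega_l\Delta_l\big(\zeta_l-z_{l'}z_{l''}^2\big).$$

The first inequality uses the monotonicity of $\Phi$ and of its partial derivatives. The second uses symmetry and (2).

Sum over vertices, and put $\omega^*_j=t_j/(1+t_jy_jy_{\bar j})^2=\omega^*_{\bar j}$. Up to $O(\|Tw-w\|+\|Ty-y\|)$, the left side is $\sum_j\omega_j^*y_j\Delta_{\bar j}$, and $\sum_l\omega_l\Delta_l\zeta_l$ is $\sum_l\omega_l^*\Delta_ly_{\bar l}$. These two sums are equal. Cancel them and use $\omega_l\ge t_l/4$. □

## V. TECHNIQUES

### A. Achievable number of samples

Thresholding the empirical correlations leaves $e^{O(p)}$ candidate graphs. Random variations in the parameters serve as a checksum that selects among them.

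**Lemma 3.** *Fix $0<t_0<t_1<1$. For each integer $q\ge2$, consider a random encoder whose parameters are i.i.d. over all graphs and edges, with $|t_e|$ uniform on $q$ fixed points of $[t_0,t_1]$. Suppose that, averaging over the graph and the encoder,*

*(i) $\mathbb E\sum_{u<v}\mu_{uv}^2\le\chi p$, with $\chi$ independent of $p$ and $q$;*

*(ii) for each $\zeta>0$, the expected number of edges with $|\mu_e|<t_0-\zeta$ is $o(p/\log p)$.*

*If $n\ge(1+\varepsilon)\log p/I(t_0)$ for a fixed $\varepsilon>0$, then some sequence of realizations of these encoders permits $\mathbb P(\hat E=E)\to1$.*

**Proof** Let $E_0$ be the set of pairs whose empirical correlation has magnitude at least $t_0-2\zeta$. Let $N$ be the set of pairs with $|\mu_{uv}|\ge\zeta$. For small $\zeta$, Chernoff's bound puts each pair outside $N$ in $E_0$ with probability at most $2p^{-1-c}$, for some $c>0$. An edge with $|\mu_e|\ge t_0-\zeta$ is missed with probability at most $e^{-n\zeta^2/2}$. So, with probability tending to one,

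$$|E\setminus E_0|\le p/\log p,\qquad |E_0\setminus N|\le p/\log p.$$

The decoder maximizes the likelihood over the graphs of $\mathcal R$ with at most $p/\log p$ edges outside $E_0$. On the event above, these include $G$ and belong to the set $\mathcal L$ of graphs with at most $2p/\log p$ edges outside $N$.

Fix $\beta>0$. By (i), with probability at least $1-\beta$ we have $|\mathcal L|\le2^{|N|}e^{4p}\le e^{C_1p}$, where $C_1$ does not depend on $q$. The set $\mathcal L$ depends only on $G$ and $\theta(G)$. For $G'\ne G$, the chance that $\theta(G')$ agrees with $\theta(G)$ on at least half the edges of $G$ is at most $2^mq^{-m/2}$. Choose $q$ so large that, with probability tending to one, this happens for no other graph in $\mathcal L$.

We separate two such models by conditioning off a matching, an idea from [16], [17]. Among the pairs where their parameters differ, greedily choose at least $m/(16d^2)$ that form an induced matching in $G\cup G'$. Given the other spins, both laws are products over these pairs. Corresponding factors are distinct and come from a fixed finite list. Hence $\sum_x\sqrt{P(x)P'(x)}\le e^{-c'p}$ for some $c'>0$.

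The probability that a competitor has likelihood at least that of $G$ is therefore at most $e^{C_1p-c'pn}\to0$. The average error is at most $\beta+o(1)$, and some realization of the encoder does as well. Now let $\beta\to0$ slowly. □

### B. Necessary number of samples

All models in this subsection are ferromagnetic. We cover them by distributions that can be described with fewer edges. Covering in divergence is a standard converse method [19], [21]. Our cover uses unbiased random deletion of edges, in the spirit of graph sparsification [4].

Fix $\eta\in(0,1/2)$ whose binary entropy is at most $I_c/4$. Given a model and a function $\tau:\{-1,1\}^V\to\{-1,1\}$, write $\tau X$ for $\tau(X)X$.

- An edge is *frozen* if $P(\tau X_u=-1)\le\eta$ at both its endpoints.
- An edge $e=uv$ is *$(K,\gamma)$-replaceable* if there is $g_e:\{-1,1\}^2\to[\gamma,1/\gamma]$ such that $g_e(x,x')e^{\theta_exx'}$ is a function of $x$ times a function of $x'$, and
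$$\mathbb E\,(g_e-1-\log g_e)(\tau X_u,\tau X_v)\le K.\tag{3}$$
- The model is *$(K,\gamma)$-reducible* if, for some $\tau$, at least $\gamma p$ edges are frozen or $(K,\gamma)$-replaceable.

**Lemma 4.** *Fix $K\ge I_c/2$ and $\gamma,\varepsilon\in(0,1)$. There is $\delta>0$ such that, if $n\le(1-\varepsilon)\log p/K$, then uniformly over ferromagnetic encoders and decoders,*

$$\mathbb P\big(|\hat E\triangle E|\le\delta p\text{ and the model of }G\text{ is }(K,\gamma)\text{-reducible}\big)\to0.$$

**Proof** We may take $n=\lfloor(1-\varepsilon)\log p/K\rfloor$. For each reducible model $P$, we construct a set $F$ of $f\ge cp$ edges and a distribution $Q$ that has no interaction along $F$, such that

$$D(P\|Q)\le fK(1+\varepsilon/4),\qquad \max_x\log\frac{P(x)}{Q(x)}=O(p).\tag{4}$$

Constants depend only on $d,K,\gamma,\varepsilon$.

*Frozen edges.* Suppose at least $\gamma p/2$ edges are frozen. Let $F$ be these edges and $U$ their endpoints. Let $\nu$ be the law of independent spins on $U$, each negative with probability $\eta$, multiplied by a uniform global sign. Put

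$$Q(x)=\nu(x_U)\,P(x_{V\setminus U}\mid x_U).$$

The conditional law does not involve $F$. Moreover, $D(P\|Q)\le-\mathbb E\log\nu(X_U)\le\log2+fI_c/2$, so (4) holds.

*Replaceable edges.* Otherwise, take a set $S$ of at least $\gamma p/2$ replaceable edges. Put each in $F$ independently with a small probability $\kappa<\gamma/2$, and set

$$R_e=g_e\quad(e\in F),\qquad R_e=\frac{1-\kappa g_e}{1-\kappa}\quad(e\in S\setminus F).$$

Define

$$Q^+(x)=\frac{P(x)}{Z_F}\prod_{uv\in S}R_{uv}(x_u,x_v),\qquad Q(x)=\frac{Q^+(x)+Q^+(-x)}2,$$

where $Z_F$ normalizes $Q^+$. In $Q^+$, the edges of $F$ have been replaced by bounded fields at their endpoints. Since $P(x)=P(-x)$,

$$D(P\|Q)\le\log2+\log Z_F-\sum_{uv\in S}\mathbb E\log R_{uv}(\tau X_u,\tau X_v).$$

At each fixed argument, $R_e$ has mean one over the choice of $F$. Thus $Z_F$ has mean one, and $\log Z_F\le\log p$ with probability at least $1-1/p$. The mean of $-\log R_e$ over $F$ is $\kappa(g_e-1-\log g_e)+O(\kappa^2)$. By the law of large numbers, some choice of $F$ has

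$$f=\kappa|S|+o(p),\qquad D(P\|Q)\le f\,(K+O(\kappa))+o(p).$$

For small fixed $\kappa$, this gives (4).

*Rounding.* Write the original edge factors as $\exp(-2\theta_{uv}\mathbf 1\{x_u\ne x_v\})$. Round each $\theta_e$ up to a multiple of $1/\log p$, or to infinity if $\theta_e>\log p$. Round the bounded vertex fields, and the values of $\log R_e$ for $e\in S\setminus F$, to multiples of $1/\log p$. Renormalize to obtain $\hat Q$, defining a conditional law arbitrarily if its normalizer vanishes.

Each normalizer grows by at most a factor $e^{O(p/\log p)}$. Hence $\hat Q(x)\ge e^{-O(p/\log p)}Q(x)$ unless $x$ disagrees across an edge with $\theta_e>\log p$. By (F2), the probability that some sample has such a disagreement is at most $nm/p^2=o(1)$.

The distribution $\hat Q$ is specified by $E\setminus F$ and $O(\log\log p)$ further bits per vertex. It therefore lies in a family $\mathcal Q_f$, independent of the encoder, with

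$$\log|\mathcal Q_f|\le(m-f)\log p+O(p\log\log p).$$

*Counting.* We always have $P(\log(P/Q)<-a)\le e^{-a}$. With (4), this shows that $\log(P/Q)$ has variance $O(p^2)$. Since $n\to\infty$, Chebyshev's inequality shows that the samples satisfy

$$P^{\otimes n}\le e^{nfK(1+\varepsilon/2)}\,\hat Q^{\otimes n}$$

with probability $1-o(1)$. Each output of the decoder is within $\delta p$ edits of at most $p^{2\delta p}$ graphs. Grouping the graphs by $f$ and $\hat Q$, the probability in the lemma is at most

$$o(1)+\sum_{cp\le f\le m}\frac{|\mathcal Q_f|\,e^{nfK(1+\varepsilon/2)}\,p^{2\delta p}}{|\mathcal R|}\le o(1)+p^{(2\delta-c\varepsilon/2+o(1))p}.$$

Take $\delta=c\varepsilon/8$. □

**Lemma 5.** *For every $\tau$, an edge with $t_e\le t<1$ is $(I(t),1-t)$-replaceable.*

**Proof** Take $g(x,x')=1/(1+t_exx')$, so that $ge^{\theta_exx'}$ is constant. The value of $g-1-\log g$ at disagreement exceeds its value at agreement by $2t_e/(1-t_e^2)-2\theta_e\ge0$. Since $\mu_e\ge t_e$, the expectation in (3) is at most its value at $\mu_e=t_e$, which is $I(t_e)$. □

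## VI. STRUCTURE OF SUPERCRITICAL MODELS

Lemmas 4 and 5 handle encoders with many subcritical edges. For the remaining noncritical encoders, we show that the model has just two phases and that the tree recursion describes them. For equal parameters, this is due to Montanari, Mossel and Sly [13]; see also [3]. Here the parameters may be unequal, unbounded, and dependent on the whole graph.

**Theorem 3.** *Fix $\alpha\in(0,1/4]$. Consider a sequence of ferromagnets on typical graphs such that $\sum_e(t_c-t_e)_+=o(p)$ and at least $\alpha p$ edges have $t_e\ge t_c+\alpha$. Put $\tilde t_e=\max(t_e,t_c)$, let $\tilde T$ be the corresponding recursion, and let $y=\lim_k\tilde T^k\mathbf 1$. For an edge $e=uv$ with arc $i=(u\to v)$, let $\pi_e=\pi[y_i,y_{\bar i},\tilde t_e]$.*

*(a) For each $\beta>0$ there is $c>0$ such that, for large $p$, we have $y_i\ge c$ on all but $\beta p$ arcs.*

*(b) There are sign functions $\tau$ such that*
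$$\sum_{e=uv}d_{\rm TV}\big(\operatorname{Law}(\tau X_u,\tau X_v),\pi_e\big)=o(p).$$

**Proof** Let $\mu_u=\Phi(\tilde t_jy_j:j\text{ enters }u)$. By (1), this is the mean at $u$ under each incident $\pi_e$.

*1) Positivity.* Put $r_e=(1-\kappa)\min(\tilde t_e,t_c+\alpha)$. For a small fixed $\kappa\in(0,1/2)$, the sum $\sum_e\log((d-1)r_e)$ is at least a positive constant times $p$. Define

$$s^0=\mathbf 1,\qquad s_i^{k+1}=1-\prod_{j\prec i}(1-r_js_j^k).$$

These are percolation survival probabilities on the tree behind $i$. They decrease to a limit $s\le y$. The bound $1-e^{-x}\ge xe^{-x}$ and the arithmetic-geometric mean inequality give

$$\log s_i^{k+1}\ge\frac1{d-1}\sum_{j\prec i}\log\big((d-1)r_js_j^k\big)-\sum_{j\prec i}s_j^k.$$

Sum over $i$ and use $s^{k+1}\le s^k$ to get $(d-1)\sum_js_j^k\ge\sum_j\log((d-1)r_j)$. Hence $s$ is bounded away from zero on a positive fraction of the arcs.

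Now let $A$ be a set of arcs such that both $A$ and its complement have at least $\beta p$ elements. Call a vertex *inside* if all its $2d$ incident arcs are in $A$, *outside* if none is, and *split* otherwise. No edge joins an inside vertex to an outside vertex. If fewer than $\beta p/(2d)$ vertices are split, then at least $\beta p/(2d)$ are inside and at least as many are outside. Expansion then forces at least $h\beta p/(2d^2)$ split vertices. In either case, $\Omega(p)$ vertices are split.

Since $d\ge3$, the pairs $j\prec i$ through a vertex form a connected graph on its $2d$ arcs. Each split vertex therefore gives a pair crossing the boundary of $A$. By regularity, equally many pairs cross in each direction. Thus $\Omega(p)$ arcs outside $A$ have a predecessor in $A$.

Finally, $s_i\ge(t_c/2)s_j$ whenever $j\prec i$. Applying the last conclusion to level sets of $s$ a bounded number of times proves (a) for $s$, and hence for $y$.

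*2) Positive boundary conditions.* Since $\sum_e(\tilde t_e-t_e)=o(p)$, we have $\|Ty-y\|=o(p)$. The vectors $y^k=T^k\mathbf 1$ decrease, so some $\ell<k$ has $\|Ty^\ell-y^\ell\|\le dp/k$. Apply Lemma 2 with $w=y^\ell\ge y^k$, and use (a) to bound $(y^k-y)_+$. In the other direction, $y\le\tilde T^k\mathbf 1$ and $\|\tilde T^k\mathbf 1-y^k\|=o(p)$ for fixed $k$. Together these give

$$\lim_{k\to\infty}\limsup_{p\to\infty}p^{-1}\|y^k-y\|=0.\tag{5}$$

*3) Large clusters merge.* This step is the sprinkling argument of [1]. Put $q_e=\min(t_e,t_c+\alpha)\le3/4$. Let $\xi_1,\xi_2$ be independent percolations with probabilities $(1-\kappa)q_e$ and $\kappa q_e$, and let $\xi=\xi_1\cup\xi_2$.

A vertex is *large* if its $\xi_1$-cluster has more than $L$ vertices. Select a $\xi$-cluster containing the most large vertices, and call the other large vertices *stray*. We claim that

$$\lim_{L\to\infty}\limsup_{p\to\infty}p^{-1}\mathbb E\,\#\{\text{stray vertices}\}=0.\tag{6}$$

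Condition on $\xi_1$ and fix $\beta>0$. There are at most $2^{p/L}$ divisions of its large clusters into two groups of at least $\beta p$ vertices each. For each division, expansion and Menger's theorem give $h\beta p$ edge-disjoint paths between the groups. At least half have length at most $d/(h\beta)$, and all but $o(p)$ avoid edges with $t_e<t_c/2$.

The probability that none of these paths is open in $\xi_2$ is at most $e^{-cp}$, with $c>0$ independent of $L$. For large $L$, every division is therefore bridged with probability tending to one. In that event at most $3\beta p$ vertices are stray, since otherwise a greedy grouping of the $\xi$-clusters would give an unbridged division. This proves (6).

*4) A lower bound on correlations.* Let $\varepsilon$ be the reciprocal of a positive integer, and mark each arc independently with probability $\varepsilon$. Let $\chi_i$ indicate that there is a chain $j_L\prec\dots\prec j_1\prec i$ with $j_1,\dots,j_L$ open in $\xi_1$. Define $Y^0=0$ and

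$$Y_i^{k+1}=\begin{cases}\chi_i&\text{if }i\text{ is marked},\\ (TY^k)_i&\text{otherwise.}\end{cases}$$

These vectors increase. So there is a deterministic $k\in[1/\varepsilon,2/\varepsilon)$ for which $Y=Y^k$ satisfies $\mathbb E\|TY-Y\|\le2\varepsilon dp$.

For all but $o(p)$ arcs $i$, the neighborhood of radius $k+L+2$ is a tree, and an open chain of length $k+L$ leads into $i$ with probability at least $s_i-o(1)$. Choose such a chain without looking at the marks. With probability at least $1/2$, one of its first $k$ arcs, counting backward from $i$ itself, is marked. The first marked arc then has $\chi=1$.

Given the marks and the values of $\chi$ at the first marked arc on each branch, the intervening edges remain independent. Since $\Phi(z)\ge1-\prod(1-z_j)$, the value $Y_i$ is at least the conditional probability of reaching such an arc with $\chi=1$. Hence $\mathbb EY_i\ge s_i/2-o(1)$.

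In a tree neighborhood, $Y_j,Y_{j'},Y_{j''}$ are independent. Apply Lemma 2 to the pair $(y,Y)$, take expectations, and use (a) for $s$. This gives

$$\limsup_{p\to\infty}p^{-1}\mathbb E\|(y-Y)_+\|\le\psi(\varepsilon),\tag{7}$$

where $\psi$ does not depend on $L$, and $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

Put $M_u=\Phi(t_jY_j:j\text{ enters }u)$. Take vertices $u,v$ whose neighborhoods of radius $k+L+2$ are disjoint trees. Explore backward from each to depth $k$, stopping at the tail of every marked arc. Let $\Lambda$ be the explored edges, and let $A$ be the tails of the explored marked arcs with $\chi=1$. Given the marks, $A$ depends only on edges outside $\Lambda$. The numbers $M_u,M_v$ are the root means in the two explored trees when $A$ is fixed to $+1$.

If $A$ is wired together, the random-cluster connection probability of $u$ and $v$ in these trees is $M_uM_v$. By (F3) and independence,

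$$\mu_{uv}\ge\mathbb EM_u\,\mathbb EM_v-\mathbb P(A\text{ meets two clusters of }\xi\setminus\Lambda).$$

Given the marks, all of $\Lambda$ is closed in $\xi$ with probability at least $4^{-|\Lambda|}$, independently of the last event. If both occur, some vertex of $A$ is stray. Since $|\Lambda|$ is bounded in terms of $d$ and $\varepsilon$, (6) shows that the last probability vanishes on average over $u,v$, as $p\to\infty$ and then $L\to\infty$. Letting $\varepsilon\to0$ in (7) yields

$$\sum_{u,v}\mu_u\mu_v\,\mu_{uv}\ge\Big(\sum_u\mu_u^2\Big)^2-o(p^2).\tag{8}$$

*5) The phase.* Let $Z=\sum_u\mu_uX_u/\sum_u\mu_u^2$. The denominator is $\Omega(p)$ by (a), so (8) gives $\mathbb EZ^2\ge1-o(1)$.

Four spins with disjoint tree neighborhoods are independent given the boundary spins. Their conditional means are bounded in magnitude by the means under a positive boundary. Thus (5) gives $\mathbb EZ^4\le1+o(1)$, and consequently $\mathbb E(Z^2-1)^2\to0$. Let $\tau$ be the sign of $Z$, taken to be $+1$ at zero.

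Fix $k$ and an edge $e=uv$ with a tree neighborhood. Omitting the spins within distance $k$ of $e$ changes $Z$ by $O(1/p)$. The resulting sign $\tau_e$ equals $\tau$ with probability $1-o(1)$, uniformly in $e$.

Condition on the spins at distance at least $k$ from $e$. By symmetry and (F2), the law of $(\tau_eX_u,\tau_eX_v)$ is stochastically dominated by $\pi[y^k_i,y^k_{\bar i},t_e]$. A monotone coupling bounds the total variation distance between these laws by the sum of the differences of their means. With (5), we obtain

$$\sum_u(\mathbb E\tau X_u-\mu_u)_+=o(p),$$

and the sum in (b) is at most $d\sum_u|\mu_u-\mathbb E\tau X_u|+o(p)$. Finally,

$$\sum_u\mu_u(\mu_u-\mathbb E\tau X_u)=(1-\mathbb E|Z|)\sum_u\mu_u^2=o(p).$$

The last two displays give $\sum_u\mu_u|\mu_u-\mathbb E\tau X_u|=o(p)$. Part (a) removes the factor $\mu_u$, which proves (b). □

## VII. PROOF OF THEOREM 1

We verify the hypotheses of Lemma 3.

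For (a), take positive parameters and $t_0<t_1<t_c$. By (F2), every edge has $\mu_e\ge t_0$, and

$$\sum_{v\ne u}\mu_{uv}^2\le\sum_{v\ne u}\mu_{uv}\le\sum_{\ell\ge1}d(d-1)^{\ell-1}t_1^\ell<\infty.$$

So (i) and (ii) hold. Choose $t_0$ close enough to $t_c$.

For (b), take $t_0<t_1<\sqrt{t_c}$ and draw the signs as in (F4). Since $(d-1)t_1^2<1$, the same path count gives (i). For an edge $e$, let $c_e$ be the correlation of its endpoints when $e$ is deleted. Then $\mu_e=(t_e+c_e)/(1+t_ec_e)$, so $|\mu_e-t_e|\le2|c_e|$.

Apply (F4) in $G-e$, and split the paths at length $L=\lfloor\log p/(2\log 2d)\rfloor$. Each short path closes a short cycle, so (F1) gives

$$\mathbb E\sum_ec_e^2=O\big(L^2\sqrt p+p\,((d-1)t_1^2)^L\big)=o(p/\log p).$$

Markov's inequality gives (ii). Choose $t_0$ close enough to $\sqrt{t_c}$. □

## VIII. PROOF OF THEOREM 2

It remains to show that every macroscopic departure from criticality makes some edges less informative.

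**Lemma 6.** *For each $\alpha>0$ there is $\gamma\in(0,I_c/2)$ with the following property for all large $p$. If $G$ is typical and a ferromagnet on $G$ has $|t_e-t_c|\ge\alpha$ on at least $\alpha p$ edges, then it is $(I_c-\gamma,\gamma)$-reducible.*

**Proof** We may assume $\alpha\le1/4$. If the lemma fails, take counterexamples with $\gamma\to0$ and $p\to\infty$. Along this sequence, for every fixed $\gamma$ and any sign functions, only $o(p)$ edges are frozen or $(I_c-\gamma,\gamma)$-replaceable.

Lemma 5 then gives $\sum_e(t_c-t_e)_+=o(p)$. So Theorem 3 applies with $\alpha/2$. Take its $y$, $\pi_e$ and $\tau$. Let $\sigma_u^2=1-\mu_u^2$, and let $\rho_e$ be the correlation coefficient of $\pi_e$.

Discard $o(p)$ edges so that the remaining ones are not frozen, have $\tilde t_e-t_e=o(1)$, and have edge law within $o(1)$ of $\pi_e$, all uniformly. We divide them at a constant $t_*\in(t_c,1)$.

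*Edges with $\tilde t_e\ge t_*$.* The means are nonnegative and the edge is not frozen, so one endpoint has variance bounded below in terms of $\eta$. Under $\pi_e$, the spins disagree with probability at most $1-t_*$. Choose $t_*$ close enough to one. Then both variances are bounded below, and $\rho_e\ge3/4>t_c$.

*Edges with $\tilde t_e<t_*$.* Let $\pi=\pi[y_i,y_{\bar i},t_e]$, and let $g_e$ be the product of its marginals divided by $\pi$. Then $g_ee^{\theta_exx'}$ factors, and $|\log g_e|\le4\theta_e$ is bounded. The expectation in (3) is therefore $\operatorname{MI}(\pi_e)+o(1)$.

After discarding another $o(p)$ edges, we have $\operatorname{MI}(\pi_e)\ge I_c-o(1)$. Mutual information is at most either marginal entropy, so both variances are bounded below. Lemma 1 gives $\rho_e\ge t_c-o(1)$.

Suppose in addition that $y_i,y_{\bar i}\ge c$. Each of these is at most the mean at its tail, so $(y_i,y_{\bar i},\tilde t_e)$ lies in a fixed compact subset of $(0,1)^3$. The strict part of Lemma 1 then bounds $\rho_e-t_c$ below by a positive constant, for large $p$.

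Combining the two cases with Theorem 3(a), there is $c>0$ such that

$$\sigma_u,\sigma_v\ge c\ \text{ and }\ \rho_{uv}\ge t_c-o(1)\quad\text{on all retained edges }uv,\tag{9}$$

$$y_i,y_{\bar i}\ge c\ \text{ and }\ \rho_e\ge t_c+c\quad\text{on at least }m/2\text{ retained edges}.\tag{10}$$

We show that this is incompatible with $y=\tilde Ty$. For an arc $i$ with tail $u$, set $b_i=\sigma_uy_i/(1-y_i^2)$. Since $\partial_j\Phi=(1-\Phi^2)/(1-z_j^2)$, inequality (2) gives

$$\frac{y_i}{1-y_i^2}\ge\sum_{j\prec i}\frac{\tilde t_j(1-y_j^2)}{1-\tilde t_j^2y_j^2}\cdot\frac{y_j}{1-y_j^2}.$$

For $j=(v\to u)$, the first factor in the summand equals $\rho_j\sigma_v/\sigma_u$, by (1). Hence

$$b_i\ge\sum_{j\prec i}\rho_jb_j.$$

On retained arcs, $cy_i\le b_i\le1/c$, because $1-y_i^2\ge\sigma_u^2$. Sum the last inequality over retained arcs $i$, and drop the nonnegative terms from discarded arcs $j$. Every arc has $d-1$ successors, so

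$$\sum_{j\text{ retained}}\big((d-1)\rho_j-1\big)b_j\le o(p).$$

By (9) and (10), the left side is $\Omega(p)$. This is a contradiction. □

**Proof of Theorem 2** For (b), take $\gamma$ from Lemma 6 and choose $\varepsilon>0$ with

$$\frac{1+\varepsilon}{I_c}\le\frac{1-\varepsilon}{I_c-\gamma}.$$

Apply Lemma 4 with $K=I_c-\gamma$, and recall that $G$ is typical with probability tending to one.

For (a), choose $\alpha\in(0,1/4]$ with $(1-\varepsilon)I(t_c+\alpha)\le(1-\varepsilon/2)I_c$. Part (b) handles the graphs on which at least $\alpha p$ edges have $|t_e-t_c|\ge\alpha$. On every other graph, at least $m-\alpha p\ge p$ edges have $t_e\le t_c+\alpha$. By Lemma 5, the model is $(I(t_c+\alpha),1/4)$-reducible. Lemma 4, applied with $\varepsilon/2$, completes the proof. □
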